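# Minimax optimal policy mirror descent for average-reward MDPs with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixing average-reward Markov decision processes (AMDPs) with a generative model, assuming that the differential Q-function of every policy is linear in $d$ given features. We develop a stochastic policy mirror descent method that finds an $\epsilon$-optimal policy with $\widetilde{\mathcal O}(d\,t_{\rm mix}/\epsilon^2)$ samples, plus an additive term that is polynomial in $d$, $t_{\rm mix}$ and the number of actions. Thus the optimal tabular rate persists at high accuracy, with $d$ in place of the number of state-action pairs. The method allows convex regularizers and small misspecification. It needs no ergodicity, coverage, feature excitation or linearity of the transition kernel. The main ingredient is structural: trajectories that deviate *once* from a reference policy already cover the stationary distribution of a near-optimal policy. We prove a lower bound that matches the leading term up to a logarithm. We also show that every method which sees only the costs of rollouts needs $\Omega(d\,t_{\rm mix}^3/\epsilon^2)$ samples.

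## 1 Introduction

Average-reward Markov decision processes (AMDPs) model systems that are judged by their steady-state cost. A basic question is how many calls to a simulator, or *generative model*, are needed to find an $\epsilon$-optimal policy. For tabular problems in which every policy mixes within $t_{\rm mix}$ steps, the answer is $\widetilde\Theta(|\mathcal S||\mathcal A|t_{\rm mix}/\epsilon^2)$ (Jin and Sidford, 2021; Wang et al., 2024). This rate was first attained by model-based methods and more recently by model-free ones (Zurek and Chen, 2026).

Large state spaces call for function approximation. Li, Wu and Lan (2022) developed stochastic policy mirror descent (SPMD) for AMDPs. Unlike the optimal tabular methods, it accommodates linear features and policy regularization. Its tabular sample complexity is cubic in $t_{\rm mix}$, and its bounds with features still grow with $|\mathcal S||\mathcal A|$. Arda and Eryilmaz (2026) obtained $\widetilde{\mathcal O}(d\,t_{\rm mix}^3/\epsilon^2)$ from a single trajectory, up to distribution mismatch factors and under ergodicity and excitation conditions. They also proved that estimating a Q-function to accuracy $\epsilon$ requires this many samples. These results leave open whether function approximation is compatible with the optimal rate for policy optimization.

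The same question arises for discounted MDPs in which all Q-functions are linear (Lattimore et al., 2020). Weisz et al. (2022) give the upper bound $\widetilde{\mathcal O}(d^2(1-\gamma)^{-6}\epsilon^{-2})$, which needs only local access to the simulator. They also give the lower bound $\Omega(d^2(1-\gamma)^{-3}\epsilon^{-2})$, which uses exponentially many actions, and they leave the horizon dependence open. The lower bound is attained when the transition kernel itself is linear (Kitamura et al., 2023). Linear dependence on $d$ is known under an additional anchor condition (Yang and Wang, 2019).

In this paper, we show that linearity of the Q-functions alone gives a leading term that is linear in both $d$ and $t_{\rm mix}$, and logarithmic in $|\mathcal A|$.

### 1.1 Main contributions

- **Localized policy mirror descent (Actor).** The regret of SPMD is small and also nonnegative at every state. Its averaged critics therefore approximately solve the Bellman optimality equation. This gives a reference Q-function, near which we run SPMD a second time.

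- **Bellman residuals on one-deviation trajectories (Critic).** An optimal policy may differ from the reference policy at every step. Nevertheless, some near-optimal policy is covered by trajectories that start at one of $d$ fixed pairs and deviate once (Theorem 1). Our critic controls the Bellman residual along such trajectories. This costs much less than estimating the Q-function to accuracy $\epsilon$.

- **Sample complexity.** We obtain the bound $\widetilde{\mathcal O}(d\,t_{\rm mix}/\epsilon^2+|\mathcal A|d^{10}t_{\rm mix}^{11})$ (Theorem 2). The discounted leading term is $\widetilde{\mathcal O}(d(1-\gamma)^{-3}\epsilon^{-2})$ (Corollary 1). Theorem 3 shows that our leading term is optimal, and that critics based on rollout costs cannot avoid the cubic rate.

Several ingredients come from earlier work.

- One-step action perturbations and recentering appear in the critics of Li, Wu and Lan (2022). The variance reduction and total variance arguments go back to Sidford et al. (2018) and Azar et al. (2013).
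- Weisz et al. (2023) discovered, for finite horizons, that linear Q-functions force linear dynamics on the states where actions matter. Tkachuk et al. (2024) and Zheng (2026) study the offline problem under an assumed coverage condition. Our Lemma 7 is a version of the result of Weisz et al. for stationary policies.
- Pessimistic critics were combined with mirror descent by Zanette et al. (2021) and Xie et al. (2021). Constraint sampling is due to de Farias and Van Roy (2004), and variance-weighted designs appear in Kitamura et al. (2023).

### 1.2 Notation

Let $\mathcal Z=\mathcal S\times\mathcal A$, and let $\Delta_{\mathcal A}$ be the simplex over actions. We write ${\rm sp}(f)=\max f-\min f$, and $\nu f$ for the mean of $f$ under a distribution $\nu$. For $f$ on $\mathcal Z$, $u$ on $\mathcal S$ and a policy $\pi$, set
$$(\pi f)(s)=\langle f(s,\cdot),\pi(s)\rangle,\qquad (\mathsf Pu)(z)=\textstyle\sum_{s'}\mathsf P(s'|z)u(s'),\qquad P_\pi u=\pi\mathsf Pu .$$
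Scalars are identified with constant functions. The symbol $\widetilde{\mathcal O}$ hides polylogarithmic factors in all parameters.

## 2 Background and problem setting

### 2.1 Average-reward Markov decision processes

An AMDP has finite state and action spaces with $|\mathcal A|\ge2$, a kernel $\mathsf P$, and a cost $c\ge 0$. We allow known convex continuous regularizers $h_s:\Delta_{\mathcal A}\to[0,1]$, normalized so that $c(s,a)+h_s(p)\le1$. A policy is a map $\pi:\mathcal S\to\Delta_{\mathcal A}$, and $h^\pi(s)=h_s(\pi(s))$.

**Assumption 1.** Every policy $\pi$ has a stationary distribution $\nu^\pi$ with $\max_s\|P_\pi^{H}(s,\cdot)-\nu^\pi\|_1\le\frac12$, where $H=t_{\rm mix}$ is a known integer.

Let $\mu^\pi(s,a)=\nu^\pi(s)\pi(a|s)$ and $Z_\pi r=\sum_{t\ge0}(P_\pi^tr-\nu^\pi r)$.

**Lemma 1.** For every $r$ on $\mathcal S$,
$$\|P_\pi^tr-\nu^\pi r\|_\infty\le{\rm sp}(P^t_\pi r)\le2^{-\lfloor t/H\rfloor}{\rm sp}(r).$$
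Hence ${\rm sp}(Z_\pi r)\le2H\,{\rm sp}(r)$. If $H$ divides $L$, the sum of the terms $t\ge L$ in $Z_\pi r$ has span and supremum norm at most $2H2^{-L/H}{\rm sp}(r)$. Finally, $(I-P_\pi)u-r$ is constant if and only if $u-Z_\pi r$ is constant.

*Proof.* Any two rows of $P_\pi^H$ are within total variation distance $1/2$, so $P_\pi^H$ halves the span. Also, $\nu^\pi r$ lies between the extreme values of $P_\pi^tr$. Summing over $t$ gives the bounds. For the last claim, $(I-P_\pi)Z_\pi r=r-\nu^\pi r$, and span contraction shows that $(I-P_\pi)u$ is constant only when $u$ is. ∎

The average cost and the differential value functions are
$$\rho(\pi)=\nu^\pi(\pi c+h^\pi),\qquad V^\pi=Z_\pi(\pi c+h^\pi),\qquad Q^\pi=c-\rho(\pi)+\mathsf PV^\pi .$$
We omit the action-independent term $h^\pi(s)$ from $Q^\pi$. For any $Q$ on $\mathcal Z$, define
$$\ell_s(Q,p)=\langle Q(s,\cdot),p\rangle+h_s(p),\qquad \ell(Q,\pi)=\pi Q+h^\pi,\qquad \mathcal B^\pi Q=c+\mathsf P\ell(Q,\pi)-Q .$$
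Then $V^\pi=\ell(Q^\pi,\pi)$ and $\mathcal B^\pi Q^\pi=\rho(\pi)$. We call $\mathcal B^\pi Q$ the Bellman residual.

**Lemma 2 (Performance difference).** For every $Q$ and all policies $\pi,\pi'$,
$$\mu^{\pi'}\mathcal B^\pi Q=\rho(\pi')+\nu^{\pi'}[\ell(Q,\pi)-\ell(Q,\pi')].\tag{1}$$

*Proof.* Use $\mu^{\pi'}\mathsf Pu=\nu^{\pi'}u$, and add and subtract $\nu^{\pi'}h^{\pi'}$. ∎

By Lemma 1, $Q^\pi$ is continuous in $\pi$. Kakutani's theorem therefore gives a policy $\pi^*$ with $\pi^*(s)\in\arg\min_p\ell_s(Q^{\pi^*},p)$ for all $s$. By (1), it minimizes $\rho$. We write $\rho^*,V^*,Q^*$ for its values.

### 2.2 Function approximation and observation model

A query $z\in\mathcal Z$ to the generative model returns $c(z)$ and an independent draw from $\mathsf P(\cdot|z)$. We are given a $d$-dimensional space $\mathbb S$ of functions on $\mathcal Z$. By adding a feature if necessary, we assume that it contains the constants. Let ${\rm dist}(f)=\min_{f'\in\mathbb S}\|f-f'\|_\infty$.

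**Assumption 2.** ${\rm dist}(Q^\pi)\le\eta$ for every policy $\pi$.

Linear MDPs satisfy this with $\eta=0$ for every regularizer. For $h=0$ the assumption is strictly weaker than linearity of the MDP (Weisz et al., 2023).

We fix a 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008). That is, we choose *core pairs* $z^1,\dots,z^d$ and a basis $\Psi=[\psi_1,\dots,\psi_d]$ of $\mathbb S$ such that $\psi_i(z^j)=\mathbb I\{i=j\}$ and $\|\psi_i\|_\infty\le2$. This takes polynomially many linear optimizations over the features and no samples. The interpolation $\mathcal If=\sum_if(z^i)\psi_i$ fixes $\mathbb S$, so
$$\|\mathcal If\|_\infty\le2\textstyle\sum_i|f(z^i)|,\qquad\|f-\mathcal If\|_\infty\le3d\,{\rm dist}(f).\tag{2}$$

Fix $\epsilon,\delta\in(0,1)$, and set
$$L=2H\big\lceil\log_2\tfrac{2^{11}d^2H^3}{\epsilon}\big\rceil,\quad \iota=\log\tfrac{16|\mathcal Z|}{\delta},\quad \epsilon_0=\min\{1,\,d\sqrt{L^3H\iota}\,\epsilon\},\quad R=8dH\epsilon_0,\quad\Gamma=\tfrac R\epsilon .$$
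Then $\Gamma=\widetilde{\mathcal O}(d^2H^3)$. Using $j\le2^{j/2}$ for $j\ge4$, we also have
$$\epsilon\le\epsilon_0\le1,\qquad 8dH\le\Gamma\le \tfrac{8dH}{\epsilon},\qquad L2^{-L/H}\le\tfrac{\epsilon}{2^{11}d^2H^2}.\tag{3}$$
Throughout Sections 3 and 4, Assumptions 1 and 2 hold with
$$\eta\le\epsilon/(4000\,dH^3\Gamma).\tag{4}$$

Section 3 presents the actor. Section 4 develops the critic and the sample complexity, and Section 5 gives lower bounds.

## 3 Actor: Localized stochastic policy mirror descent

### 3.1 A two-sided regret bound

We use the dual averaging form of SPMD (cf. Xiao, 2010). A policy is stored as a vector in $\mathbb R^d$ and is evaluated only at states that are visited.

> **Algorithm 1: SPMD**
>
> **Input:** $K$, $G$, compact convex sets $X_s\subseteq\Delta_{\mathcal A}$, convex continuous $g_s:X_s\to[0,G]$, and a critic.
>
> Set $w_0=0$ and $\lambda=G^{-1}\sqrt{2\log|\mathcal A|/K}$. For $k=0,\dots,K-1$:
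>
> 1. **Actor step:**
> $$\pi_k(s)=\arg\min_{p\in X_s}\big\{\lambda[\langle(\Psi w_k)(s,\cdot),p\rangle+k\,g_s(p)]+{\rm KL}(p\,\|\,{\rm unif})\big\}.\tag{5}$$
> 2. **Critic step:** obtain $\theta_k={\rm critic}(\pi_k)$ and set $w_{k+1}=w_k+\theta_k$.

The lower bound in the next lemma is the nonnegativity of regret observed by Gofer and Mansour (2016).

**Lemma 3.** Suppose $\|\Psi\theta_k\|_\infty\le G$ for all $k$. Fix $s$ and let $f_k(p)=\langle(\Psi\theta_k)(s,\cdot),p\rangle+g_s(p)$. Then
$$0\le\tfrac1K\textstyle\sum_{k<K}f_k(\pi_k(s))-\min_{p\in X_s}\tfrac1K\sum_{k<K}f_k(p)\le3G\sqrt{\log|\mathcal A|/K}.$$

*Proof.* Let $p_k$ minimize $\sum_{j<k}f_j+\lambda^{-1}{\rm KL}(\cdot\|{\rm unif})$ over $X_s$, with minimum $\Phi_k$. Thus $p_k=\pi_k(s)$. The lower bound follows from $\Phi_{k+1}\le\Phi_k+f_k(p_k)$ and $\Phi_K\ge\Phi_0+\min_p\sum_{k<K}f_k(p)$.

By strong convexity in the $\ell_1$-norm and Young's inequality,
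$$\Phi_{k+1}\ge\Phi_k+f_k(p_{k+1})+\tfrac1{2\lambda}\|p_{k+1}-p_k\|_1^2\ge\Phi_k+f_k(p_k)+g_s(p_{k+1})-g_s(p_k)-\tfrac{\lambda G^2}2 .$$
Sum over $k$ and use $0\le{\rm KL}\le\log|\mathcal A|$. The total regret is at most $G\sqrt{2K\log|\mathcal A|}+G\le3G\sqrt{K\log|\mathcal A|}$. ∎

### 3.2 A reference Q-function

Under Assumption 1, an approximate solution of the optimality equation is close to the exact solution. Zurek and Chen (2026) study this property under the name Bellman sharpness.

**Lemma 4.** Suppose $Q=c-\rho+\mathsf PV$ for a scalar $\rho$, and $|V(s)-\min_p\ell_s(Q,p)|\le\beta$ for all $s$. Then ${\rm sp}(Q-Q^*)\le4H\beta$.

*Proof.* Let $U=V-V^*$ and $e=Q-Q^*=\rho^*-\rho+\mathsf PU$. The number $\min_p\ell_s(Q,p)-V^*(s)$ lies between $\min_ae(s,a)$ and $\max_ae(s,a)$. It therefore equals $(\pi e)(s)$ for some policy $\pi$. Hence $(I-P_\pi)U$ is within $\beta$ of a constant, and Lemma 1 gives ${\rm sp}(U)\le4H\beta$. ∎

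In the **first phase**, we run Algorithm 1 with $X_s=\Delta_{\mathcal A}$, $g_s=h_s$, $G=4dL$ and $K_1=\lceil(168\,dLH/\epsilon_0)^2\iota\rceil$ iterations. The critic generates one trajectory of $\pi_k$ from each core pair and returns
$$\theta_{k,i}=c(z^i)+\textstyle\sum_{t=1}^L[c(s_t,a_t)+h^{\pi_k}(s_t)].$$
The output is $\widetilde Q=\Psi w_{K_1}/K_1$.

**Proposition 1.** The first phase uses $\mathcal O(dH/\epsilon^2+d^3L^3H^2\iota)$ samples. With probability at least $1-\delta/4$,
$${\rm sp}(\widetilde Q-Q^*)\le\epsilon_0.\tag{6}$$

The proof is in Appendix A.1. Until Theorem 2, we regard $\widetilde Q$ as fixed and assume (6).

### 3.3 Localization

Let the *reference policy* $\widetilde\pi(s)$ minimize $\ell_s(\widetilde Q,\cdot)$, and let $\widetilde V=\ell(\widetilde Q,\widetilde\pi)$. From now on,
$$g_s(p)=\ell_s(\widetilde Q,p)-\widetilde V(s),\qquad X_s=\{p:g_s(p)\le\epsilon_0\},\qquad\Theta=[-4H\epsilon_0,4H\epsilon_0]^d.\tag{7}$$
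Let $\Pi=\prod_sX_s$ and $g^\pi(s)=g_s(\pi(s))$. Note that $\|\Psi\theta\|_\infty\le R$ on $\Theta$. The Bellman residual of $\widetilde Q+\Psi\theta$ is
$$B(\pi,\theta):=\mathcal B^\pi(\widetilde Q+\Psi\theta)=b+\mathsf Pg^\pi-\langle\chi^\pi,\theta\rangle,\tag{8}$$
where
$$b=c+\mathsf P\widetilde V-\widetilde Q,\qquad\chi^\pi_i=\psi_i-\mathsf P\pi\psi_i .$$
Finally, let $\sigma^2=\mathsf P\widetilde V^2-(\mathsf P\widetilde V)^2$.

**Lemma 5.** We have $\pi^*\in\Pi$, $\|b-\rho^*\|_\infty\le\epsilon_0$ and ${\rm sp}(\widetilde V)\le3H$. For every $\pi\in\Pi$:

(a) some $\theta^\pi\in\Theta$ satisfies $\|B(\pi,\theta^\pi)-\rho(\pi)\|_\infty\le6d\eta$;

(b) $\mu^\pi\sigma^2\le9H$.

*Proof.* Let $e=\widetilde Q-Q^*$. Since $\pi^*$ is greedy for $Q^*$, we have $g^{\pi^*}\le\pi^*e-\widetilde\pi e\le\epsilon_0$. The function $\widetilde V-V^*$ takes values in $[\min e,\max e]$. This gives ${\rm sp}(\widetilde V)\le2H+\epsilon_0$, and it bounds $b-\rho^*=\mathsf P(\widetilde V-V^*)-e$.

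For $\pi\in\Pi$,
$$\pi c+h^\pi-(I-P_\pi)\widetilde V=\pi b+g^\pi\in[\rho^*-\epsilon_0,\rho^*+2\epsilon_0].\tag{9}$$
Lemma 1 yields ${\rm sp}(V^\pi-\widetilde V)\le6H\epsilon_0$. Thus $Q^\pi-\widetilde Q=b-\rho(\pi)+\mathsf P(V^\pi-\widetilde V)$ has span at most $8H\epsilon_0$.

Let $\kappa$ be the midpoint of its range, and put $\theta^\pi_i=(Q^\pi-\widetilde Q)(z^i)-\kappa$. Then $\theta^\pi\in\Theta$ and $\widetilde Q+\Psi\theta^\pi=\mathcal IQ^\pi-\kappa$. Part (a) follows from (2).

For (b), shift $\widetilde V$ so that $|\widetilde V|\le3H/2$. By (9), $|\widetilde V-P_\pi\widetilde V|\le3$. Stationarity and Jensen's inequality then give $\mu^\pi\sigma^2\le\nu^\pi[\widetilde V^2-(P_\pi\widetilde V)^2]\le9H$. ∎

## 4 Critic: Bellman residuals on one-deviation trajectories

By (1), the actor needs the Bellman residual only under the stationary distribution of a good comparator policy. That distribution is unknown. The residual need not belong to $\mathbb S$ either, so its values at the core pairs do not determine it. We first identify where it should be measured.

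### 4.1 One deviation covers a near-optimal policy

Define a distribution $\bar\mu$ on $\mathcal Z$ as follows.

1. Draw $i\in\{1,\dots,d\}$, $t_1\in\{1,\dots,L\}$ and $t_2\in\{0,\dots,L\}$ independently and uniformly.
2. Start at the pair $z^i$ at time $0$ and follow $\widetilde\pi$, except that the action at time $t_1$ is uniform.
3. Return the pair visited at time $t_1+t_2$.

One draw costs at most $2L$ samples.

**Theorem 1.** There is a policy $\pi^\circ\in\Pi$ with $\rho(\pi^\circ)\le\rho^*+\epsilon$ such that, for every $E\subseteq\mathcal Z$,
$$\mu^{\pi^\circ}(E)\le12\,dL^2|\mathcal A|\,\bar\mu(E)+\tfrac1{3\Gamma}.$$

The proof uses a comparator that departs from $\widetilde\pi$ only where its own Q-function distinguishes the available choices. We mark its associated quantities by $\circ$.

**Lemma 6.** There is $\pi^\circ\in\Pi$ with $\rho(\pi^\circ)\le\rho^*+\epsilon$ such that, on $D=\{s:\pi^\circ(s)\ne\widetilde\pi(s)\}$,
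$$\ell_s(Q^\circ,\pi^\circ(s))=\min_{p\in X_s}\ell_s(Q^\circ,p)+\epsilon.\tag{10}$$

*Proof.* For $\pi\in\Pi$, let
$$Y_s(\pi)=\{p\in X_s:\ \ell_s(Q^\pi,p)\le\min_{X_s}\ell_s(Q^\pi,\cdot)+\epsilon\}.$$
This set is compact and convex. It varies continuously with $\pi$, because its defining convex inequality is strictly feasible. The Euclidean projection of $\widetilde\pi(s)$ onto $Y_s(\pi)$ therefore defines a continuous map from $\Pi$ to itself.

Let $\pi^\circ$ be a fixed point, given by Brouwer's theorem. If $s\in D$ and the inequality were strict, we could move $\pi^\circ(s)$ toward $\widetilde\pi(s)$ within $Y_s(\pi^\circ)$. This proves (10). Since $\pi^*\in\Pi$, identity (1) gives $\rho(\pi^\circ)-\rho^*=\nu^{\pi^*}[\ell(Q^\circ,\pi^\circ)-\ell(Q^\circ,\pi^*)]\le\epsilon$. ∎

The slack in (10) lets a change of policy imitate an artificial reward on $D$.

**Lemma 7.** If $r:\mathcal S\to[0,1]$ vanishes outside $D$, then ${\rm dist}(\mathsf PZ_\circ r)\le6H\eta/\epsilon$.

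*Proof.* Let $u=Z_\circ r$, $t=\epsilon/(3H)$ and $W=Q^\circ-t\mathsf Pu$. For $s\in D$, the minimizer $p$ in (10) satisfies
$$\ell_s(W,p)-\ell_s(W,\pi^\circ(s))\le-\epsilon+2Ht\le-t\,r(s).$$
By the intermediate value theorem, there is a policy $\pi$, equal to $\pi^\circ$ outside $D$, with
$$\ell(W,\pi)=\ell(W,\pi^\circ)-tr=V^\circ-tu-t\,\nu^\circ r .$$
The left side equals $\pi c+h^\pi-\rho(\pi^\circ)+P_\pi(V^\circ-tu)$. By Lemma 1, $V^\pi$ and $V^\circ-tu$ differ by a constant. Hence $\mathsf Pu$ and $(Q^\circ-Q^\pi)/t$ differ by a constant, and Assumption 2 gives ${\rm dist}(\mathsf Pu)\le2\eta/t$. ∎

*Proof of Theorem 1.* We expand $\mu^\circ(E)$ twice around $\widetilde\pi$, and then use Lemma 7 to return to the core pairs.

Write $\widetilde P,\widetilde Z,\widetilde\nu$ for the quantities of $\widetilde\pi$. Let $\vartheta=2^{-L/H}$ and $S_L=\sum_{t<L}\widetilde P^t$. For $r:\mathcal S\to[0,a]$, Lemma 1 shows that $\widetilde Zr+L\widetilde\nu r-S_Lr$ has span and supremum norm at most $2Ha\vartheta$. Since $S_Lr\ge\widetilde P^{L-1}r$, it also gives
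$$\widetilde\nu r\le\min S_Lr+2a\vartheta.\tag{11}$$
For $f$ on $\mathcal Z$ and $u=\widetilde Z\widetilde\pi f$, we have $\widetilde\pi(f+\mathsf Pu)=u+\widetilde\nu\widetilde\pi f$. By stationarity of $\nu^\circ$,
$$\mu^\circ f=\widetilde\nu\widetilde\pi f+\nu^\circ\big[\pi^\circ(f+\mathsf Pu)-\widetilde\pi(f+\mathsf Pu)\big].\tag{12}$$
Let $\bar\nu$ be the law of the state at time $t_1$ in the definition of $\bar\mu$.

*Step 1.* Take $f=\mathbb I_E$, and let $r$ be the positive part of the bracket in (12). Then $r$ vanishes outside $D$, and $0\le r\le3H$.

Let $J=f+\mathsf PS_L\widetilde\pi f$, the expected number of visits to $E$ at times $0,\dots,L$. Truncating $u$ and using $J\ge0$ gives $r(s)\le\sum_aJ(s,a)+2H\vartheta$. By the definition of $\bar\mu$,
$$\textstyle\sum_s\bar\nu(s)\sum_aJ(s,a)=(L+1)|\mathcal A|\,\bar\mu(E).$$
Together with (11) and (12), this yields
$$\bar\nu r\le(L+1)|\mathcal A|\bar\mu(E)+2H\vartheta,\qquad\mu^\circ(E)\le(L+1)\bar\mu(E)+2\vartheta+\nu^\circ r.\tag{13}$$

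*Step 2.* Now let $u=\widetilde Zr$ and $F=\mathsf Pu+L\widetilde\nu r$. Applying (12) to $f(s,a)=r(s)$ gives
$$\nu^\circ r\le\widetilde\nu r+2\|F\|_\infty.\tag{14}$$
We have $(I-P_\circ)u=r'-\widetilde\nu r$, where $r'=r+(\widetilde P-P_\circ)u$. The function $r'$ vanishes outside $D$, and $|r'|\le3H+6H^2\le9H^2$. By Lemma 1, $u-Z_\circ r'$ is constant. Lemma 7, applied to the rescaled positive and negative parts of $r'$, gives ${\rm dist}(F)\le108H^3\eta/\epsilon$.

*Step 3.* By the definition of $\bar\nu$, we have $\sum_i(\mathsf PS_Lr)(z^i)=dL\,\bar\nu r$. Hence (2) and (11) give
$$\|F\|_\infty\le2dL\,\bar\nu r+12dH^2\vartheta+324\,dH^3\eta/\epsilon,\qquad\widetilde\nu r\le L\,\bar\nu r+6H\vartheta .$$
Substituting into (14) and then (13), we obtain
$$\mu^\circ(E)\le12\,dL^2|\mathcal A|\bar\mu(E)+42\,dHL\vartheta+648\,dH^3\eta/\epsilon .$$
By (3) and (4), each of the last two terms is at most $1/(6\Gamma)$. ∎

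### 4.2 Variance-reduced estimation of the residual

We estimate (8) at $N$ pairs drawn from $\bar\mu$. Its last two terms have size $\mathcal O(\Gamma\epsilon)$, so they are cheap to estimate to accuracy $\epsilon$. Only $b$ is expensive.

Since $g^{\widetilde\pi}=0$, Lemma 5(a) says that $b$ is nearly an affine function of $\chi^{\widetilde\pi}$. We can therefore estimate it by one regression on these *residual features*, and reuse the result in every iteration. Set
$$K=\lceil9\Gamma^2\log|\mathcal A|\rceil,\qquad\Lambda'=2d\log(9K\Gamma)+\log\tfrac4\delta,\qquad N=\lceil72\,dL^2|\mathcal A|\Gamma\Lambda'\rceil,$$
$$m=\lceil288\,d\Gamma^2(\Lambda'+\log(12dN))\rceil,\qquad\Lambda=\log\tfrac{8N}\delta,\qquad n=\tfrac{64\,dH\Lambda}{\epsilon^2}.$$

> **Algorithm 2: Residual estimation**
>
> 1. Draw $N$ independent pairs from $\bar\mu$, and let $\mathcal Z_N$ be the set obtained.
> 2. Query each $z\in\mathcal Z_N$ $m$ times, and let $\widehat{\mathsf P}$ be the empirical kernel. Define $\widehat\chi^\pi$ and $\widehat\sigma^2$ by replacing $\mathsf P$ with $\widehat{\mathsf P}$. Put $v=(2+\widehat\sigma^2/H)^{1/2}$ and $x=(1,\widehat\chi^{\widetilde\pi})/v$.
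> 3. Find a distribution $q$ on $\mathcal Z_N$ such that, with $\Sigma=\sum_zq(z)x(z)x(z)^\top$, every $x(z)$ is in the range of $\Sigma$ and satisfies $x(z)^\top\Sigma^\dagger x(z)\le2d$.
> 4. Query each $z$ in the support of $q$ another $\lceil nq(z)\rceil$ times. Let $y(z)$ be the average of $c(z)+\widetilde V(s')-\widetilde Q(z)$ over these samples.
> 5. For $z\in\mathcal Z_N$, output
> $$\widehat b(z)=v(z)\,x(z)^\top\Sigma^\dagger\textstyle\sum_{z'}q(z')x(z')\frac{y(z')}{v(z')},\qquad\widehat B(\pi,\theta)=\widehat b+\widehat{\mathsf P}g^\pi-\langle\widehat\chi^\pi,\theta\rangle .$$

Since $\sum_i\psi_i=1$, the entries of $\widehat\chi^\pi$ sum to zero, so the vectors $x(z)$ span at most $d$ dimensions. The theorem of Kiefer and Wolfowitz (1960) then provides a design with bound $d$ in step 3. A design with bound $2d$ can be computed in polynomial time (Todd, 2016).

Let $\mathcal G=\frac{\epsilon}{8d}\mathbb Z^d$. Let $\mathcal F$ consist of the pairs $(\pi,\theta)$ in which $\theta\in\mathcal G\cap\Theta$ and $\pi$ is given by (5), with $G=R$, the data (7), $k<K$ and $w_k\in\mathcal G\cap K\Theta$. This class is determined by $\widetilde Q$, and
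$$|\mathcal F|\le K(8K\Gamma+1)^d(8\Gamma+1)^d\le(9K\Gamma)^{2d}=\tfrac\delta4e^{\Lambda'}.\tag{15}$$
Define $\bar v=(3+\sigma^2/H)^{1/2}$ on all of $\mathcal Z$.

**Proposition 2.** With probability at least $1-\delta/2$, the following hold on $\mathcal Z_N$ for every policy $\pi$ occurring in $\mathcal F$ and every $\theta\in\Theta$:
$$1\le v\le\bar v,\qquad|\widehat B(\pi,\theta)-B(\pi,\theta)|\le\epsilon v+\epsilon/2 .$$

The proof is in Appendix A.2.

### 4.3 Sample complexity of SPMD

In the **second phase**, we run Algorithm 2 once. We then run Algorithm 1 for $K$ iterations with $G=R$ and the data (7). The critic draws no further samples. It solves the linear program
$$\rho_k=\max_{\theta\in\Theta}\ \min_{z\in\mathcal Z_N}\big\{\widehat B(\pi_k,\theta)(z)+2\epsilon v(z)\big\},\tag{16}$$
and returns a maximizer rounded toward zero to the grid $\mathcal G$. The output $(\widehat\pi,\widehat\rho)$ is the pair $(\pi_k,\rho_k)$ with the smallest $\rho_k$.

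**Theorem 2.** Suppose Assumptions 1 and 2 and condition (4) hold. With probability at least $1-\delta$, the two-phase method returns
$$\rho(\widehat\pi)\le\widehat\rho\le\rho^*+20\epsilon .$$
Its total number of samples is
$$\mathcal O\Big(\frac{d\,t_{\rm mix}}{\epsilon^2}\log\frac{d\,|\mathcal A|\,t_{\rm mix}\log(3|\mathcal S|/\epsilon)}{\delta}\Big)+\widetilde{\mathcal O}\big(|\mathcal A|\,d^{10}\,t_{\rm mix}^{11}\big).$$

*Proof.* Condition on a first-phase output satisfying (6). For $(\pi,\theta)\in\mathcal F$, let
$$\phi=B(\pi,\theta)+4\epsilon\bar v,\qquad E_\phi=\{z:\phi(z)<\min_{\mathcal Z_N}\phi\}.$$
If $\bar\mu(E_\phi)>\Lambda'/N$, then all $N$ draws missed the smallest sublevel set of $\phi$ whose mass exceeds $\Lambda'/N$. This has probability at most $e^{-\Lambda'}$. By (15) and Theorem 1, with probability at least $1-\delta/4$, all these functions satisfy
$$\mu^\circ(E_\phi)\le\tfrac1{6\Gamma}+\tfrac1{3\Gamma}=\tfrac1{2\Gamma}.\tag{17}$$
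Assume (17) and the event of Proposition 2. The total failure probability is at most $\delta$.

We first show that the critic is pessimistic. Taking $\theta=\theta^{\pi_k}$ from Lemma 5(a) in (16) gives
$$\rho_k\ge\rho(\pi_k)-6d\eta-\epsilon/2+\epsilon\ge\rho(\pi_k).$$

Next we bound $\rho_k$ from above. Since $\|\chi^\pi(z)\|_1\le4d$, rounding changes $B$ by at most $\epsilon/2$. Let $\phi_k$ correspond to $(\pi_k,\theta_k)\in\mathcal F$. Proposition 2 then gives $\rho_k\le\min_{\mathcal Z_N}\phi_k$.

By (8) and Lemma 5, $|B-\rho^*|\le2\epsilon_0+2R$ and $\bar v\le\sqrt{6H}$. Thus ${\rm sp}(\phi_k)\le6R$, and $\rho_k\le\phi_k+6R\,\mathbb I_{E_{\phi_k}}$ on all of $\mathcal Z$. With $Q_k=\widetilde Q+\Psi\theta_k$, integration against $\mu^\circ$ yields
$$\rho_k\overset{(i)}\le\mu^\circ B(\pi_k,\theta_k)+4\sqrt{12}\,\epsilon+3\epsilon\overset{(ii)}\le\rho^*+18\epsilon+\nu^\circ[\ell(Q_k,\pi_k)-\ell(Q_k,\pi^\circ)].$$
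Here (i) uses Lemma 5(b) and (17), and (ii) uses (1) and $\rho(\pi^\circ)\le\rho^*+\epsilon$.

The function $\ell_s(Q_k,\cdot)-\widetilde V(s)$ is the loss $f_k$ of Lemma 3, and $\pi^\circ(s)\in X_s$. The last term therefore averages over $k$ to at most $3R\sqrt{\log|\mathcal A|/K}\le\epsilon$. This proves the accuracy claim.

The second phase uses at most $n+N(2L+m+1)$ samples, where $N=\widetilde{\mathcal O}(|\mathcal A|d^4H^5)$ and $m=\widetilde{\mathcal O}(d^6H^6)$. Adding the count in Proposition 1 completes the proof. ∎

The leading term depends on the state space only through $\log\log|\mathcal S|$. Condition (4) permits $\eta=\epsilon/\widetilde{\mathcal O}(d^3t_{\rm mix}^6)$. Given the core pairs, the computation consists of one design problem, $K$ linear programs in $d+1$ variables, and polynomially many convex programs over $\Delta_{\mathcal A}$.

There is no conflict with the evaluation lower bound of Arda and Eryilmaz (2026), because our proof never requires $Q_k$ to be $\epsilon$-close to $Q^{\pi_k}$.

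**Corollary 1 (Discounted MDPs).** Consider a $\gamma$-discounted MDP with costs in $[0,1]$ in which every policy has a Q-function in $\mathbb S$. With high probability, a policy that is $\epsilon$-optimal at a given state $s_0$ can be found with
$$\widetilde{\mathcal O}\Big(\frac{d}{(1-\gamma)^3\epsilon^2}+\frac{|\mathcal A|\,d^{10}}{(1-\gamma)^{11}}\Big)$$
samples from a generative model.

*Proof.* Consider the AMDP that follows $\mathsf P$ with probability $\gamma$ and otherwise moves to $s_0$. It satisfies Assumption 1 with $H=\lceil2/(1-\gamma)\rceil$. The discounted value function $V^\pi_\gamma$ solves its evaluation equation with $\rho(\pi)=(1-\gamma)V_\gamma^\pi(s_0)$. The two Q-functions therefore differ by a constant. Apply Theorem 2 with accuracy $(1-\gamma)\epsilon/20$. ∎

## 5 Lower bounds

A *rollout method* repeatedly chooses a starting pair, a policy and a length. It observes only the sequence of costs along the resulting trajectory, and it pays one sample per transition. SPMD with the multiple trajectory critic of Li, Wu and Lan (2022) is such a method, as is our first phase.

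**Theorem 3.** There is a universal $c_0>0$ with the following property. Let $H\ge6$, $\epsilon\le1/400$ and $h=0$. In each case below, some AMDP satisfying Assumptions 1 and 2, with $\eta=0$ and $\dim\mathbb S\le d$, has $\mathbb E\rho(\widehat\pi)-\rho^*\ge\epsilon$.

(a) $d\ge3$, and the algorithm makes at most $c_0\,dH\min\{d,\log|\mathcal A|\}/\epsilon^2$ queries.

(b) $d\ge4H^2$, $|\mathcal A|=2$, and the algorithm is a rollout method using at most $c_0\,dH^3/\epsilon^2$ samples. The instance can be taken to be tabular.

The proof is in Appendix A.3. Part (a) combines the hypercube construction of Weisz et al. (2022) with independent contexts. It shows that the factors $d$, $t_{\rm mix}$ and, for $|\mathcal A|\le2^d$, $\log|\mathcal A|$ in Theorem 2 are all necessary. Part (b) shows that the cubic rate of Li, Wu and Lan cannot be improved using only the information that their generative-model critic collects.

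## 6 Conclusions

When all Q-functions are linear in $d$ features, mixing AMDPs have high-accuracy sample complexity $\widetilde\Theta(d\,t_{\rm mix}/\epsilon^2)$ under a generative model. A first-order method attains this rate, also with a convex regularizer.

The result has three limitations. The additive term is large, so optimality is established only when $\epsilon$ is polynomially small in $d$, $t_{\rm mix}$ and $|\mathcal A|$. The tolerated misspecification is polynomially smaller than the level of order $\epsilon/\sqrt d$ that Weisz et al. (2022) handle in normalized units. Finally, estimating the residual features requires repeated queries at the same pair, so the result does not cover the single-trajectory model.

## Appendix A Deferred proofs

### A.1 Proof of Proposition 1

The sample count is $K_1d(L+1)$, which has the stated order by the choice of $\epsilon_0$.

Put $\beta=\epsilon_0/(14H)$, so that $K_1\ge9G^2\iota/\beta^2$. Since $\theta_{k,i}\in[0,L+1]$, we have $\|\Psi\theta_k\|_\infty\le G$. By Lemma 1, the conditional mean of $\theta_{k,i}$ is within $2H2^{-L/H}$ of $Q^{\pi_k}(z^i)+(L+1)\rho(\pi_k)$. By (2)–(4), the conditional mean of $\Psi\theta_k$ is therefore within
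$$3d\eta+4dH2^{-L/H}\le\beta/2$$
of $Q^{\pi_k}+(L+1)\rho(\pi_k)$.

Let $\bar Q,\bar V,\bar\rho$ be the averages of $Q^{\pi_k},V^{\pi_k},\rho(\pi_k)$, and let $\kappa=(L+1)\bar\rho$. Apply the Azuma–Hoeffding inequality, with deviation $\beta/2$, to the at most $2|\mathcal Z|$ sequences $(\Psi\theta_k)(z)$ and $(\pi_k\Psi\theta_k)(s)$. With probability at least $1-4|\mathcal Z|e^{-\iota}=1-\delta/4$,
$$\|\widetilde Q-\bar Q-\kappa\|_\infty\le\beta,\qquad\big\|\tfrac1{K_1}\textstyle\sum_k\ell(\Psi\theta_k,\pi_k)-\bar V-\kappa\big\|_\infty\le\beta .$$
By Lemma 3, the average in the second inequality is within $\beta$ of $\min_p\ell_s(\widetilde Q,p)$ at every state. Consequently $|\bar V(s)-\min_p\ell_s(\bar Q,p)|\le3\beta$.

Since $\bar Q=c-\bar\rho+\mathsf P\bar V$, Lemma 4 gives ${\rm sp}(\bar Q-Q^*)\le12H\beta$. Hence ${\rm sp}(\widetilde Q-Q^*)\le14H\beta=\epsilon_0$. ∎

### A.2 Proof of Proposition 2

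Condition on $\mathcal Z_N$, and let $\alpha=1/(24\sqrt d\,\Gamma)$. Let $V_0$ be the shift of $\widetilde V$ centered at the midpoint of its range. Consider the functions $V_0$, $V_0^2$, $g^\pi$ and $\pi\psi_i$, where $\pi$ is $\widetilde\pi$ or a policy occurring in $\mathcal F$. There are at most $6d|\mathcal F|$ of them.

By Hoeffding's inequality and (15), with probability at least $1-\delta/4$ each such function $u$ satisfies $|\widehat{\mathsf P}u-\mathsf Pu|\le\alpha\,{\rm sp}(u)$ on $\mathcal Z_N$. On this event $|\widehat\sigma^2-\sigma^2|\le12H^2\alpha\le H$, so
$$1+\sigma^2/H\le v^2\le\bar v^2 .$$
Moreover, for $\theta\in\Theta$,
$$|\langle\widehat\chi^\pi-\chi^\pi,\theta\rangle|\le2R\alpha=\tfrac{\epsilon}{12\sqrt d},\qquad|\widehat{\mathsf P}g^\pi-\mathsf Pg^\pi|\le\epsilon_0\alpha\le\tfrac\epsilon{24}.\tag{18}$$
It remains to prove $|\widehat b-b|\le\epsilon v$.

Condition also on $\widehat{\mathsf P}$. By Lemma 5(a) for $\widetilde\pi$, (4) and (18),
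$$b/v=\big\langle x,(\rho(\widetilde\pi),\theta^{\widetilde\pi})\big\rangle+\zeta,\qquad|\zeta|\le6d\eta+\tfrac\epsilon{12\sqrt d}\le\tfrac\epsilon{6\sqrt d}.$$
Fix $z\in\mathcal Z_N$ and put $a(z')=x(z)^\top\Sigma^\dagger x(z')$. The design gives $|a|\le2d$ and $\sum_{z'}q(z')a(z')^2\le2d$. The regression reproduces linear functions of $x$, so
$$\frac{\widehat b(z)-b(z)}{v(z)}=\Big[\sum_{z'}q(z')a(z')\zeta(z')-\zeta(z)\Big]+\sum_{z'}q(z')a(z')\frac{y(z')-b(z')}{v(z')}.$$
The bracket has absolute value at most $(\sqrt{2d}+1)\epsilon/(6\sqrt d)\le\epsilon/2$.

The last sum consists of independent centered terms, one for each sample in step 4. Each is bounded by $6dH/n$. Their total variance is at most $2dH/n$, since $\sigma^2/v^2\le H$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ the sum has absolute value at most
$$\sqrt{4dH\Lambda/n}+4dH\Lambda/n\le\epsilon/2 .$$
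A union bound over $\mathcal Z_N$ costs $2Ne^{-\Lambda}=\delta/4$. ∎

### A.3 Proof of Theorem 3

Both families are indexed by a sign vector $\xi$. We use the following form of Assouad's lemma. Suppose the KL divergence between the observation laws under $\xi$ and under $\xi$ with one coordinate flipped is at most $1/2$, on average over $\xi$ and the coordinate. Then every estimator gets at least a quarter of the coordinates wrong on average. We also use ${\rm KL}({\rm Ber}(q)\|{\rm Ber}(q'))\le(q-q')^2/(q'(1-q'))$.

Let $p=3/H\le1/2$, let $\Delta\le1/4$, and let $T$ be the sample budget. In both families the state contains a bit $y$, which is the cost, and a context $x\in\{1,\dots,M\}$, which is redrawn independently and uniformly at every step. Every transition law below dominates $p/2$ times the uniform distribution. Assumption 1 follows, since $2(1-p/2)^H\le1/2$.

**(a)** Let $j=\min\{d-2,\lfloor\log_2|\mathcal A|\rfloor\}$ and $M=\lfloor(d-2)/j\rfloor$, so that $Mj\ge d/6$. Label the actions by vectors $a\in\{\pm1\}^j$, using every label. Let $\xi\in\{\pm1\}^{M\times j}$.

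The state is $(y,x)$. With probability $p$, the bit $y$ is redrawn from ${\rm Ber}(\frac12-\Delta\langle\xi_x,a\rangle/j)$. Otherwise it is kept. The kernel and the cost are linear in $(1,y,e_x\otimes a)$, so Assumption 2 holds in dimension at most $2+Mj\le d$.

Stationarity gives $\rho(\pi)=\frac12-\Delta\,\mathbb E_{\mu^\pi}\langle\xi_x,a\rangle/j$ and $\nu^\pi(0,x)\ge1/(4M)$. Hence
$$\rho(\pi)-\rho^*\ge\frac{\Delta}{2Mj}\sum_{x,i}\pi(a_i\ne\xi_{x,i}\mid0,x).$$
The probability that $y$ changes lies in $[p/4,3p/4]$. Flipping $\xi_{x,i}$ alters it by $2p\Delta/j$, and only in context $x$. By the chain rule, the average KL divergence is at most $64p\Delta^2T/(Mj^2)$.

Take $\Delta=8\epsilon$. For small $c_0$ this divergence is at most $1/2$. Estimating $\xi_x$ by a draw from $\widehat\pi(0,x)$ then shows that the expected gap is at least $\Delta/8=\epsilon$.

**(b)** Let $M=\lfloor d/8\rfloor\ge2/p^2$, $\mathcal A=\{\pm1\}$ and $\xi\in\{\pm1\}^M$. The state is $(y,w,x)$, where $w$ is a second bit. Thus $|\mathcal Z|\le d$, and tabular features satisfy Assumption 2. The transitions are as follows.

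- With probability $p$ there is a *refresh*: $y'\sim{\rm Ber}(\frac12-\Delta w)$ and, independently, $w'\sim{\rm Ber}(\frac12)$.
- Otherwise $y$ is kept, and $w$ is overwritten by $\mathbb I\{a=\xi_x\}$ with probability $p$ and kept with probability $1-p$.

In stationarity,
$$\rho(\pi)=\tfrac12-\Delta\,\mathbb Ew,\qquad(2-p)\,\mathbb Ew=\tfrac12+(1-p)\,\mu^\pi(a=\xi_x).$$
The stationary mass $q_0$ of $\{y=w=0\}$ satisfies $q_0\ge p/4+(1-p)^2q_0$, so $q_0\ge1/8$. Therefore
$$\rho(\pi)-\rho^*\ge\frac{\Delta}{24M}\sum_x\pi(a\ne\xi_x\mid0,0,x).$$

Reveal the refresh times to the algorithm. Only the new cost at a refresh then carries information. Let $\tau$ be the number of transitions since the previous refresh or the start of the rollout, whichever is later.

During these transitions $y$ is fixed and $w$ evolves as an unobserved two-state chain. Flipping $\xi_x$ changes its transition probabilities by at most $p/M$ per step. The exception is the first step of a rollout started in context $x_0$, where the change is at most $p\,\mathbb I\{x_0=x\}$. So the conditional mean of $w$ changes by at most $p\,\mathbb I\{x_0=x\}+p\tau/M$.

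The KL contribution of one refresh, summed over $x$, is therefore at most $12\Delta^2p^2(1+\tau^2/M)$. Draw the $T$ refresh coins in advance. Then $\tau$ is at most the length of the preceding run of non-refresh coins. That length is independent of the current coin and has second moment at most $2/p^2$. The average KL divergence is consequently at most
$$\frac{12\,Tp^3\Delta^2}{M}\Big(1+\frac2{p^2M}\Big)\le\frac{24\,Tp^3\Delta^2}{M}.$$
Take $\Delta=96\epsilon$. For small $c_0$ this is at most $1/2$, and the expected gap is at least $\Delta/96=\epsilon$. ∎
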